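# The Price of a Hard Energy Budget in Online Task Offloading with Frequency Scaling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online offloading algorithms usually meet an energy budget only on average over an infinite horizon. We ask how much latency is lost when the budget must hold in every period. We use the edge computing model of Liu et al., with bounded, independent, periodically distributed states and nondecreasing convex energy functions, and we cap the cost that servers incur above their lowest frequencies. Suppose that one period's budget pays for $k$ slots at peak cost. We show that the worst-case latency ratio equals the value of a rationing problem for a single divisible resource. It is at most $(1+1/\sqrt k)^2$, however wide the frequency ranges are. For $k=1$, its supremum over frequency ranges is exactly $3.146\ldots$, the larger root of $x-\ln x=2$. When highest and lowest frequencies differ by a factor of at most $R_F$, it equals $1+(1-1/R_F)(c^\star+o(1))/\sqrt k$ as $k\to\infty$, where $c^\star$ is a Brownian stopping constant. The first two bounds are achieved by an efficient wrapper around the drift-plus-penalty algorithm, relative to that algorithm's own latency and without knowledge of the state distributions.**

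***Index Terms*—Online Task Offloading, Frequency Scaling, Hard Budgets, Contention Resolution**

## I. Introduction

An edge operator can buy lower latency with electricity by raising the clock frequencies of its servers. Liu, Mao, Shang, Liu, and Yang [1] optimize this trade jointly with base station and server selection. Their workloads and prices repeat with period $D$ up to independent noise, and each server has its own convex energy function. Their drift-plus-penalty algorithm (DPP) meets the budget in the long run, but it may overspend in any particular period.

Electricity is billed by the period, so it is natural to ask what it costs never to overspend. The obvious method is to fall back to the lowest frequencies when the money runs out. This can multiply the latency of the remaining slots by $R_F$, the ratio of the highest frequency to the lowest. Refusing speedups at random spreads this loss over the period, but the loss still grows linearly with $R_F$.

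The model of [1] allows something better. Latency is inversely proportional to frequency and energy is convex, so a slot granted a fraction $\theta$ of the money it requests is slowed by a factor of at most $1/\theta$. No task has to be moved. The problem is then to ration money so that the expected *reciprocal* of the granted fraction is small in every slot.

Our contributions are as follows. They hold under Assumptions 1 and 2 of Section III, for a cap on the cost above the lowest frequencies. Worst cases are taken over all period lengths and network sizes.

- We prove that the worst-case price of the cap equals the value of this rationing problem. The lower bound needs only two servers, a constant price, and iid task sizes.
- We bound the price for every budget, independently of $R_F$. We determine it exactly for caps of at most one peak slot as $R_F\to\infty$, and we find its leading term for large budgets and every $R_F$.
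- We convert any online algorithm whose empirical spending is asymptotically within budget, including DPP, into one that obeys the cap from the first period on. With our two explicit rationing rules, the conversion costs one extra call to the algorithm per slot.

Section II reviews earlier work, and Section III states the problem. Section IV reduces it to rationing and proves the lower bound. Section V gives the algorithms and their analysis. Section VI evaluates the bounds, and Section VII concludes.

## II. Related Works

Lyapunov optimization [2] handles time-average constraints through a virtual queue, and [1] applies it to the model studied here. Its guarantees do not impose a budget on each period. Peng et al. [3] build a serving system that selects GPU frequencies under hourly electricity commitments. We are not aware of a tight worst-case comparison between the two kinds of budget.

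The closest theory is online contention resolution. Alaei's magician [4] serves at most $k$ of a sequence of independent requests, whose expected number is at most $k$. It refuses each with probability at most $1/\sqrt{k+3}$. Jiang, Ma, and Zhang [5] find the optimal refusal probability, which is $1/2$ for $k=1$. Applied to our problem, a refusal probability $\varepsilon$ gives the latency ratio $1+(R_F-1)\varepsilon$. We remove this growth in $R_F$. We borrow the barrier rule of [4], the splitting of requests into small ones from [5], and the minimax link to ex-ante benchmarks from Lee and Singla [6].

Divisible resources are studied through expected fill rates in [7], [8] and through concave rewards in [9]. A bound on the expected fill rate does not control its expected reciprocal. Spending a fraction of the remaining stock, as one of our rules does, is an idea used in [7], in fair prophet inequalities [10], and in transmission scheduling [11]. Qin, Vardi, and Wierman [12] prove cost-minimization prophet inequalities under a procurement requirement, whereas our constraint limits spending. Our replay step adapts online-to-batch conversion [13].

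## III. System Model and Problem Formulation

### A. System Model

In slot $t$ the controller observes a state $\beta_t$, consisting of task sizes $f_{i,t}$, data lengths, channel conditions, and a price $p_t$. It selects a *route* for each device, that is, a base station and a server connected to it. It also selects a frequency $\omega_{n,t}\in[F_n^L,F_n^U]$ for each server $n$. With bandwidth and computing shares chosen optimally [1, Lemma 1], the latency is

$$
T_t=T_t^C+\sum_n\frac1{\omega_{n,t}}\Big(\sum_{i\text{ on }n}\sqrt{f_{i,t}/\sigma_{i,n}}\Big)^2 .\tag{1}
$$

Here $\sigma_{i,n}$ is a fixed suitability parameter, and the communication latency $T_t^C\ge0$ does not depend on the frequencies. The energy cost is $C_t=p_t\sum_n g_n(\omega_{n,t})$. A *period* is one of the consecutive groups of $D$ slots, and the *phase* of a slot is its position in its period.

**Assumption 1.** The states are independent across slots, and the law of $\beta_t$ depends only on the phase. Prices lie in $[0,p_{\max}]$. Every device always has a usable route, and all decisions with usable routes have latency at most $T_{\max}$.

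**Assumption 2.** There are $R_F\in(1,\infty)$ and $\alpha\ge1$ such that, for every $n$, we have $F_n^U/F_n^L\le R_F$ and $g_n(\omega)$ is a nondecreasing convex function of $\omega^\alpha$.

Assumption 1 includes the model of [1], a periodic trend plus iid noise, when the states are bounded. The case $\alpha=1$ covers all nondecreasing convex energy functions, and $\alpha=2$ covers $a\omega^2+b$. We write $\gamma=1/\alpha$, $\kappa=1-R_F^{-\alpha}$, and $x^+=\max\{x,0\}$.

### B. Problem Formulation

Let $g^L=\sum_n g_n(F_n^L)$. No decision affects the cost $p_tg^L$. We call the rest of the cost the *boost*, and measure it in units of its peak value $P=p_{\max}\sum_n(g_n(F_n^U)-g_n(F_n^L))>0$:

$$
e_t=(C_t-p_tg^L)/P\in[0,1].
$$

A time-average budget of $\bar C$ per slot then reads

$$
\limsup_{q\to\infty}\frac1q\sum_{t\le qD}\mathbb E[e_t]\le m,\qquad m:=\frac1P\Big(D\bar C-g^L\sum_{t\le D}\mathbb E[p_t]\Big).\tag{2}
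$$

We assume $m>0$. As in [1], $\rho^*$ denotes the infimum of the expected time-average latency over online policies satisfying (2). Time averages are understood as upper limits.

For $0<k\le m$, the *cap* is the requirement

$$
\sum_{t\text{ in the period}}e_t\le k\qquad\text{in every period, with probability one.}\tag{3}
$$

Let $\rho^{\rm cap}$ be the corresponding infimum under (3). The *price of the cap* is the supremum of $\rho^{\rm cap}/\rho^*$ over all systems with given $m,k,R_F,\alpha$.

The main case is $k=m$, where the same budget is made hard. If prices are deterministic, (3) then says that every period's total bill is at most $D\bar C$. With random prices, the total bill is capped by defining $k$ as $m$ is defined in (2), with each $\mathbb E[p_t]$ replaced by the highest possible price of that phase, provided the result is positive.

## IV. Problem Simplification and Lower Bound

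Define

$$
\Lambda(\theta)=(1-\kappa+\kappa\theta)^{-\gamma},\qquad\theta\in[0,1].
$$

This function is convex and Lipschitz, and it decreases from $R_F$ to $1$. It is concave as a function of $1/\theta$. The two tangents at $\theta=1$ therefore give

$$
1+\gamma\kappa(1-\theta)\le\Lambda(\theta)\le1+\gamma\kappa(1/\theta-1).\tag{4}
$$

Moreover, $\Lambda(\theta)$ increases to $\theta^{-\gamma}$ as $R_F\to\infty$.

To *scale a decision by $\theta$*, keep its routes and replace each $\omega_n$ by $\big((1-\theta)(F_n^L)^\alpha+\theta\omega_n^\alpha\big)^{\gamma}$.

**Lemma 1.** *Scaling by $\theta$ multiplies the boost by at most $\theta$ and the latency by at most $\Lambda(\theta)$.*

*Proof.* The first claim is convexity in $\omega^\alpha$. Since $F_n^L\ge\omega_n/R_F$, the new frequency is at least $\omega_n((1-\theta)R_F^{-\alpha}+\theta)^\gamma=\omega_n/\Lambda(\theta)$. Now apply (1). □

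A *profile* is a vector $\mu\in(0,1]^D$, of any length $D$, with $\sum_t\mu_t\le m$. A *throttle* for $\mu$ is a sequence of functions $\theta_t(r_1,\dots,r_{t-1})\in[0,1]$ such that

$$
\sum_t\theta_tr_t\le k\qquad\text{for all requests }r\in[0,1]^D.\tag{5}
$$

Its *loss* is the supremum of $\mathbb E[\Lambda(\theta_t)]$ over all $t$ and all independent requests with means $\mu$.

A *binary throttle* is defined in the same way, with $r\in\{0,1\}^D$. Binary throttles form a polytope, so they have a least loss $G(\mu)$. Put

$$
\Gamma(m,k)=\sup_\mu G(\mu).
$$

Every throttle restricts to a binary one with no larger loss. The next lemma gives a converse. Say that a profile $\mu'$ *extends* $\mu$ if it is obtained by appending zero or more entries and then splitting entries into consecutive parts.

**Lemma 2.** *If $\mu'$ extends $\mu$, then $\mu$ has a throttle of loss at most $G(\mu')$. In particular, $G(\mu)\le G(\mu')$, and every profile has a throttle of loss at most $\Gamma(m,k)$.*

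*Proof.* Appended slots come last and can be given request zero, so consider splitting only. Let $a$ be an optimal binary throttle for $\mu'$. Let $I_t$ be the group of parts of entry $t$, and let $\mathcal P_t$ be the product Bernoulli law on $\{0,1\}^{I_t}$ with means $\mu'_i$.

For $r\in[0,1]$, define $\mathcal P_t^r(z)=r\mathcal P_t(z)/\mu_t$ for $z\ne0$, and put the remaining mass on $z=0$. This is a probability law because $\mathcal P_t(z\ne0)\le\mu_t$. It is affine in $r$ and equals $\mathcal P_t$ at $r=\mu_t$. Set

$$
\theta_t(r_1,\dots,r_{t-1})=\sum_{i\in I_t}\frac{\mu_i'}{\mu_t}\,\mathbb E[a_i],
$$

where, independently, each group $s<t$ is drawn from $\mathcal P_s^{r_s}$ and group $t$ is drawn from $\mathcal P_t$.

Now draw every group $t$ from $\mathcal P_t^{r_t}$. The expected spending of $a$ on group $t$ is $r_t\theta_t$, because $a$ spends nothing on $z=0$ and $a_i$ is independent of $z_i$ under $\mathcal P_t$. The total spending of $a$ is always at most $k$, so (5) follows.

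Finally, let the $r_s$ be independent with means $\mu_s$. After averaging over them, the groups are independent with laws $\mathcal P_s$. Jensen's inequality gives $\mathbb E[\Lambda(\theta_t)]\le G(\mu')$. □

**Theorem 1.** *The price of the cap is at least $\Gamma(m,k)$, even with two servers, a constant price, periodic channels, and task sizes that are iid over time.*

*Proof.* Fix a profile $\mu$ of length $D$. By Lemma 2 we may assume that all its entries are below $1$. The minimax theorem gives weights $w_t\ge0$ with sum $1$ such that every binary throttle satisfies

$$
\sum_tw_t\,\mathbb E[\Lambda(\theta_t)]\ge G(\mu).\tag{6}
$$

Take $D$ devices and two base stations, each wired to its own server. Server 1 has range $[1/R_F,1]$ and $g_1(\omega)=(\omega^\alpha-R_F^{-\alpha})/\kappa$. Server 2 has the fixed frequency $1/\eta$ and uses no energy. Data lengths equal $\eta$. The price, suitabilities, bandwidths, and usable spectrum efficiencies equal $1$, and $\bar C=m/D$.

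In phase $t$, device $t$ is covered only by the first base station, and the other devices only by the second. In every slot, independently, device $i$ has task size $w_i/\mu_i$ with probability $\mu_i$ and $0$ otherwise.

Let $r_t$ indicate that the first outcome occurs for device $t$ in phase $t$. With boost $e$, the latency of that slot is $(w_t/\mu_t)r_t\Lambda(e)$ plus a nonnegative $O(\eta)$ term. Choosing $e=r_t$ satisfies (2), so $D\rho^*\le1+O(\eta)$.

Consider any policy satisfying (3), and any period. Condition on the past, the policy's random choices, and all task sizes other than those indicated by $r_1,\dots,r_D$. Let $\theta_t(r_1,\dots,r_{t-1})$ be the boost chosen when $r_t=1$. Every binary sequence has positive probability, so $\theta$ is a binary throttle. By (6), the period's expected latency is at least $G(\mu)$. Hence $D\rho^{\rm cap}\ge G(\mu)$. Let $\eta\to0$ and take the supremum over $\mu$. □

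## V. Algorithm Design

Let $\mathcal A$ be an online algorithm that makes each decision from the current state, its memory, and fresh random choices. For DPP, the memory is the queue backlog.

We cannot throttle $\mathcal A$ directly, because its memory makes its requests dependent. Dependence can be costly. If all $D$ requests equal $1$ together with probability $1/D$, their expected sum is $1$, yet a cap of $1$ then leaves some slot with at most $1/D$.

Algorithm 1 therefore runs $\mathcal A$ as a *shadow* whose decisions are not executed. Each real slot uses the shadow's memory from an independently chosen earlier period.

**Algorithm 1: Replay and Throttle**

1. Run the shadow on the observed states throughout. In period 1, use its routes at the lowest frequencies.
2. At the start of period $q+1$, let $\hat\nu_t$ be the shadow's average boost in phase $t$ so far. Set
$$
\delta=q^{-1/6},\qquad s=\frac1{1+\delta}\min\Big\{1,\frac m{\sum_t(\hat\nu_t+\delta^2)}\Big\},\qquad\mu_t=s(\hat\nu_t+\delta^2).
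$$
Then $\mu$ is a profile. Choose a throttle $\theta$ for it.
3. In phase $t$, draw $j$ uniformly from $\{1,\dots,q\}$. Call $\mathcal A$ on the current state, with the memory that the shadow had on entering phase $t$ of period $j$. Let $\tilde e_t$ be the boost of the proposed decision.
4. Set $r_t=s\tilde e_t$. Execute the proposal scaled by $s\,\theta_t(r_1,\dots,r_{t-1})$.

With independent reservoir sampling for the phases, it suffices to store one past memory per phase. We now design throttles and then analyze the whole algorithm.

### A. The Optimal Throttle for Small Caps

For $0<x<1$, define

$$
v(x)=x\big((1-x^\alpha)^{-\gamma}-1\big),\qquad J(x)=\int_x^1\frac{du}{v(u)} .
$$

The function $v$ is positive and increasing, and $J$ decreases from $\infty$ to $0$. Let $x^*$ solve $J(x^*)=m$. The *proportional throttle* starts from $b_1=k$ and $x_1=x^*$, and uses

$$
\theta_t=x_t^\alpha b_t,\qquad b_{t+1}=b_t-\theta_tr_t,\qquad x_{t+1}=x_t+\mu_tv(x_t).
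$$

**Theorem 2.** *For $k\le1$, the proportional throttle has loss at most $k^{-\gamma}/x^*$. Moreover,*

$$
\lim_{R_F\to\infty}\Gamma(m,k)=k^{-\gamma}/x^*.
$$

*Proof. Upper bound.* We show by induction that $x_t<1$ and $J(x_t)\ge\sum_{s\ge t}\mu_s$ for $t\le D$. If this holds for some $t<D$, then $(1-x_t)/v(x_t)\ge J(x_t)>\mu_t$, so $x_{t+1}<1$. Also $J(x_t)-J(x_{t+1})\le(x_{t+1}-x_t)/v(x_t)=\mu_t$, which completes the induction.

Thus $b_{t+1}=b_t(1-x_t^\alpha r_t)$ stays in $(0,k]$. This gives (5) and $\theta_t\le1$. By convexity in $r_t$,

$$
\mathbb E[(1-x_t^\alpha r_t)^{-\gamma}]\le1-\mu_t+\mu_t(1-x_t^\alpha)^{-\gamma}=x_{t+1}/x_t .
$$

Independence now yields $\mathbb E[\Lambda(\theta_t)]\le\mathbb E[\theta_t^{-\gamma}]=\mathbb E[b_t^{-\gamma}]/x_t\le k^{-\gamma}/x^*$.

*Lower bound.* The value $\Gamma$ increases with $R_F$; call its limit $\rho$. Take a large $D$ and the profile with all entries $\mu=m/D$. As $R_F$ grows, the binary throttles of loss at most $\rho$ form nested nonempty compact sets. A throttle in their intersection has $\mathbb E[\theta_t^{-\gamma}]\le\rho$ for every $t$, by monotone convergence. In particular, it is positive on every history.

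Redefine $b_t=k-\sum_{s<t}\theta_sr_s$ and $x_t=\mathbb E[b_t^{-\gamma}]/\rho$. Feasibility gives $b_t\ge\theta_t>0$, so $x_t\le1$. It also gives $b_t-\theta_t>0$ for $t<D$.

Write $\|Y\|=(\mathbb E[Y^{-\gamma}])^{-\alpha}$. The reverse Minkowski inequality states that $\|Y+Y'\|\ge\|Y\|+\|Y'\|$ for positive random variables. Since $\|\theta_t\|\ge\rho^{-\alpha}=x_t^\alpha\|b_t\|$, we obtain

$$
0<\|b_t-\theta_t\|\le(1-x_t^\alpha)\|b_t\|\qquad(t<D).
$$

Hence $x_t<1$. The request $r_t$ is independent of $(b_t,\theta_t)$, so

$$
x_{t+1}\ge(1-\mu)x_t+\mu x_t(1-x_t^\alpha)^{-\gamma}=x_t+\mu v(x_t).
$$

In particular, $v(x_{D-1})\le1/\mu$. For $t\le D-2$,

$$
J(x_t)-J(x_{t+1})\ge\mu\frac{v(x_t)}{v(x_{t+1})}\ge\mu\Big(1+\ln\frac{v(x_t)}{v(x_{t+1})}\Big).
$$

Summing gives $J(x_1)\ge\mu\big(D-2+\ln(\mu v(x_1))\big)$. The number $x_1=k^{-\gamma}/\rho$ does not depend on $D$. Letting $D\to\infty$ gives $J(x_1)\ge m$, that is, $\rho\ge k^{-\gamma}/x^*$. □

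For $\alpha=1$ we have $J(x)=1/x-1+\ln x$. When $m=k=1$, the limit is therefore the root $3.146\ldots$ of $\rho-\ln\rho=2$.

### B. A Throttle for Every Cap

The *reserve rule* starts from a reserve $b_1=b>0$ and uses

$$
\theta_t=\frac{b_t}{1+b_t},\qquad b_{t+1}=b_t+\mu_t-\theta_tr_t .
$$

**Lemma 3.** *The reserve rule always spends at most $b+\sum_t\mu_t$. For independent requests with means $\mu$, it satisfies $\mathbb E[1/\theta_t]\le1+1/b$ for all $t$.*

*Proof.* We have $b_t-\theta_t=b_t\theta_t>0$, so the reserve stays positive. This proves the first claim. By convexity in $r_t$,

$$
\mathbb E\Big[\frac1{b_{t+1}}\,\Big|\,b_t\Big]\le\frac{1-\mu_t}{b_t+\mu_t}+\frac{\mu_t}{b_t+\mu_t-\theta_t}
=\frac1{b_t+\mu_t}\Big(1+\frac{\mu_t\theta_t}{b_t\theta_t+\mu_t}\Big)\le\frac1{b_t}.
$$

Since $1/\theta_t=1+1/b_t$, the second claim follows. □

**Theorem 3.** *For all $0<k\le m$, the reserve rule with $b=\sqrt m$, with its output multiplied by $k/(m+\sqrt m)$, is a throttle of loss at most*

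$$
\Lambda\Big(\frac k{(1+\sqrt m)^2}\Big)\le\Big(\frac{(1+\sqrt m)^2}k\Big)^{\gamma}.
$$

*In particular, $\Gamma(k,k)\le(1+1/\sqrt k)^{2/\alpha}$.*

*Proof.* Lemma 3 gives (5) and $\mathbb E[1/\theta_t]\le(1+\sqrt m)^2/k$ for the multiplied output. Apply Jensen's inequality, using that $\Lambda$ is concave and increasing in $1/\theta$. □

### C. The Sharp Constant for Large Budgets

Let $W$ be a standard Brownian motion, and define

$$
c^\star=\sup_\tau\frac{\mathbb E[W_1^+\mathbf 1\{\tau=1\}]}{\mathbb E[\tau]},
$$

where $\tau\le1$ ranges over stopping times with $\mathbb E[\tau]>0$.

**Theorem 4.** *We have $\sqrt{\pi/8}\le c^\star\le1$. For fixed $R_F$ and $\alpha$, as $k\to\infty$,*

$$
\Gamma(k,k)=1+\frac{1-R_F^{-\alpha}}{\alpha}\cdot\frac{c^\star+o(1)}{\sqrt k}.
$$

The lower bound uses only expected fill rates, so it is a limit of the magician's problem [4], [5]. The main point is the upper bound: reciprocals can be controlled at no additional first-order cost.

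*Proof. Step 1: the constant.* By Cauchy–Schwarz, the numerator is at most $(\mathbb E[W_\tau^2]\Pr(\tau=1))^{1/2}\le\mathbb E[\tau]$. So $c^\star\le1$.

Now stop when $W$ hits $-\varepsilon$, or at time $1$. Since $\mathbb E[W_\tau]=0$, the numerator is at least $\varepsilon\Pr(\tau<1)$. By reflection, the denominator is $\int_0^1\Pr(|W_t|<\varepsilon)\,dt\le\varepsilon\sqrt{8/\pi}$. Letting $\varepsilon\to0$ gives $c^\star\ge\sqrt{\pi/8}$.

*Step 2: discretization.* Fix an integer $h\ge2$ and $c\ge0$. For a random variable $\xi$, put

$$
(\mathcal S_\xi U)(x)=\big(\mathbb E[U(x-\xi)]-c/h\big)^+.
$$

This operator is monotone, is nonexpansive in the supremum norm, and preserves 1-Lipschitz functions. Let $U_0(x)=(-x)^+$ and $U_j=\mathcal S_\xi U_{j-1}$, with $\xi\sim\mathcal N(0,1/h)$. Backward induction shows that $U_h(0)$ is the maximum of $\mathbb E[W_1^+\mathbf 1\{\tau=1\}-c\tau]$ over stopping times in $\{0,1/h,\dots,1\}$. Rounding an arbitrary stopping time up to this grid adds at most $1/h$ to it and does not decrease the payoff $W_1^+\mathbf 1\{\tau=1\}$. Therefore

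$$
c\ge c^\star\iff U_h(0)=0\text{ for every }h.\tag{7}
$$

Call a profile *regular* if its entries are at most $1/k$ and form $h$ consecutive blocks, each with sum $\ell=k/h$. Every profile has a regular extension. For binary requests, let $N_j$ be the number of requests in block $j$, and put $\xi_j=(N_j-\ell)/\sqrt k$. These variables are independent, have mean zero, and have variance in $[(1-1/k)/h,\,1/h]$. By the central limit theorem, they converge to $\mathcal N(0,1/h)$ in Wasserstein-1 distance, uniformly over regular profiles.

*Step 3: lower bound.* Suppose that $\Gamma(k,k)\le1+\gamma\kappa c/\sqrt k$ along a sequence $k\to\infty$. Fix $h$ and take optimal binary throttles for regular profiles. By (4), $\mathbb E[1-\theta_t]\le c/\sqrt k$. The shortfall

$$
u_j=\frac1{\sqrt k}\sum_{t\text{ in block }j}(1-\theta_t)r_t
$$

is thus nonnegative, with mean at most $c/h$.

Put $X_0=0$ and $X_j=X_{j-1}+\xi_j-u_j$. Then (5) says that $X_h\le0$. We have $(X_j-x)^+\ge(X_{j-1}+\xi_j-x)^+-u_j$, and $\xi_j$ is independent of $X_{j-1}$. Induction gives

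$$
0=\mathbb E[X_h^+]\ge(\mathcal S_{\xi_h}\cdots\mathcal S_{\xi_1}U_0)(0).
$$

The right side tends to $U_h(0)$. This holds for every $h$, so $c\ge c^\star$ by (7).

*Step 4: a Gaussian barrier.* Take $c=c^\star$. For increments $\zeta_j$ and thresholds $z_j$, consider the recursion

$$
X_0=0,\qquad u_j=(X_{j-1}-z_j)^+,\qquad Y_j=X_{j-1}-u_j,\qquad X_j=Y_j+\zeta_j.\tag{8}
$$

With independent $\mathcal N(0,1/h)$ increments, choose the $z_j$ successively so that $\mathbb E[u_j]=c^\star/h$. Since $Y_j=\min\{X_{j-1},z_j\}$, the function $H_j(x)=\mathbb E[(Y_j-x)^+]$ satisfies

$$
H_j(x)=\big(\mathbb E[(X_{j-1}-x)^+]-c^\star/h\big)^+.
$$

Thus $H_1\le U_1$ by Jensen's inequality, and $H_{j+1}=\mathcal S_\xi H_j$. It follows that $H_h(0)\le U_h(0)=0$. As $X_{h-1}$ is unbounded above, this forces $z_h\le0$. We keep these thresholds from now on.

*Step 5: upper bound.* By Lemma 2, it suffices to give a binary throttle for each regular profile. Fix $\delta>0$ and put $d=\delta\sqrt k$. Asymptotic notation below refers to fixed $h$ and $\delta$. The throttle is the product of an inner and an outer factor.

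The inner factor restarts in every block. It equals $1$ until the block's running sum of $r_t-\mu_t$ first exceeds $d$. From the next slot to the end of the block, it follows the reserve rule with $b=d$. Used alone, it spends

$$
K_j\le\min\{N_j,\ \ell+2d+1\}
$$

in block $j$. By Kolmogorov's maximal inequality, the switch occurs with probability at most $\ell/d^2$. Applying Lemma 3 conditionally on the history up to the switch gives

$$
\mathbb E[1/\theta_t^{\rm in}]\le1+\frac{\ell}{d^3}=1+\frac1{h\delta^3\sqrt k}.
$$

For the outer factor, let $A=k^{1/8}$ and run (8) with $\zeta_j$ equal to $\xi_j$ clipped to $[-A,A]$. Then $u_j=O(A)$ always. Also $\mathbb E[u_j]\to c^\star/h$, because $u_j$ is Lipschitz in the increments and $\mathbb E|\zeta_j-\xi_j|\le1/(hA)$. Throughout block $j$, use $\theta^{\rm out}_j=1-hu_j/\sqrt k$. For large $k$ this lies in $(0,1]$, and

$$
\mathbb E[1/\theta_j^{\rm out}]=1+(c^\star+o(1))/\sqrt k .
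$$

For large $k$ we also have $K_j\le\ell+\sqrt k\,\zeta_j$. The product of the two factors therefore spends at most $\ell+\sqrt k(\zeta_j-u_j)+O(A^2)$ in each block $j<h$. In the last block it spends at most $\ell-\sqrt k\,u_h+2d+1$. Since $Y_h\le z_h\le0$, the total is at most

$$
k+\sqrt k\,Y_h+2d+O(A^2)\le k+3\delta\sqrt k .
$$

Dividing the product by $1+3\delta/\sqrt k$ thus gives a binary throttle.

The outer factor depends only on earlier blocks and the inner factor only on the current block, so they are independent. Hence

$$
\mathbb E[1/\theta_t]\le1+\frac{c^\star+3\delta+1/(h\delta^3)+o(1)}{\sqrt k}.
$$

Apply (4), and let $k\to\infty$, then $h\to\infty$, and then $\delta\to0$. □

### D. Performance Analysis

Call $\mathcal A$ *stable* if its boosts satisfy

$$
\epsilon_q:=\mathbb E\Big[\Big(\frac1q\sum_{t\le qD}e_t-m\Big)^+\Big]\to0 .
$$

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and Algorithm 1 uses throttles of loss at most $\rho$. Then it satisfies the cap in every period. Its expected latency in period $q+1$ is at most*

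$$
\rho\,\bar L_q+O(q^{-1/6}+\epsilon_q),
$$

*where $\bar L_q$ is the expected latency per period of $\mathcal A$ over its first $q$ periods. The hidden constant depends only on $D,m,R_F,\alpha,T_{\max}$. If $\mathcal A$ is stable, the time-average latency is therefore at most $\rho$ times that of $\mathcal A$.*

*Proof.* By Lemma 1, the executed boost is at most $s\theta_t\tilde e_t=\theta_tr_t$. The cap follows from (5).

Let $\mathcal H$ be the shadow's history over the first $q$ periods. Given $\mathcal H$, the $D$ proposals of period $q+1$ are independent. The shadow's memory on entering a slot is independent of that slot's state, and this state has the same law as the current state of the same phase. Consequently, the proposed latencies $\tilde T_t$ satisfy $\sum_t\mathbb E[\tilde T_t]=\bar L_q$.

Put $\nu_t=\mathbb E[\tilde e_t\mid\mathcal H]$. For the same reason, $\hat\nu_t-\nu_t$ is an average of $q$ martingale differences, each of variance at most $1/4$. By Chebyshev's inequality, with probability at least $1-D\delta^2/4$ we have $|\hat\nu_t-\nu_t|\le\delta^2$ for all $t$.

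On this event, $0\le\mu_t-s\nu_t\le2\delta^2$ and $1-s\nu_t\ge\delta/2$. Replace each $r_t$ by $1$ independently with probability $(\mu_t-s\nu_t)/(1-s\nu_t)\le4\delta$. The modified requests have means exactly $\mu$, and they differ from the actual ones with probability at most $4D\delta$. Hence

$$
\mathbb E[\Lambda(\theta_t)\mid\mathcal H]\le\rho+4D\delta R_F .
$$

Off this event we use $\Lambda\le R_F$.

Since $\Lambda$ is Lipschitz, $\Lambda(s\theta_t)\le\Lambda(\theta_t)+O(1-s)$. The definition of $s$ gives $\mathbb E[1-s]\le\delta+(D\delta^2+\epsilon_q)/m$. Finally, $\theta_t$ and $\tilde T_t\le T_{\max}$ are independent given $\mathcal H$. Lemma 1 and a sum over the phases prove the bound. Averaging over periods proves the last claim. □

The DPP algorithm of [1] updates $Q(t+1)=(Q(t)+C_t-\bar C)^+$. For the routes it selects, its frequencies minimize $VT_t+Q(t)C_t$, where $V>0$ is fixed. We need no other property of it.

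**Lemma 4.** *DPP is stable, with $\epsilon_q=O(q^{-1/2})$.*

*Proof.* Comparing with the lowest frequencies gives $Q(t)Pe_t\le VT_{\max}$. Hence

$$
Q(t+1)^2-Q(t)^2\le2Q(t)(p_tg^L-\bar C)+O(1).
$$

Within a period, $Q$ changes by $O(1)$. The sum of $p_tg^L-\bar C$ over the period is independent of the initial backlog and has mean $-Pm<0$. Thus $\mathbb E[Q(qD+1)^2]=O(q)$. The queue update also gives

$$
P\Big(\sum_{t\le qD}e_t-qm\Big)\le Q(qD+1)+g^L\Big|\sum_{t\le qD}(p_t-\mathbb E[p_t])\Big|.
$$

The right side has expectation $O(\sqrt q)$. □

**Theorem 6.** *Under Assumptions 1 and 2, the price of the cap is exactly $\Gamma(m,k)$.*

*Proof.* Theorem 1 is the lower bound. For the upper bound, fix $\varepsilon\in(0,1)$ and a policy satisfying (2) with time-average latency at most $\rho^*+\varepsilon$. For a large $q$, its first $q$ periods have expected boost at most $(1+\varepsilon)m$ per period and expected latency at most $\rho^*+2\varepsilon$ per slot.

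Restart this policy every $q$ periods. In each run, independently with probability $\varepsilon$, use its routes at the lowest frequencies. The expected boost per period is then at most $m$, so the new policy is stable by the law of large numbers. Its time-average latency is at most $\rho^*+2\varepsilon+\varepsilon T_{\max}$. Apply Theorem 5 with the throttles of Lemma 2, and let $\varepsilon\to0$. □

Theorem 6 places no limit on computation. The proportional and reserve throttles take constant work per slot once $x^*$ is known, whereas the throttles obtained through Lemma 2 are not claimed to be efficient.

## VI. Numerical Values

Table I evaluates the proved bounds for $m=k$; it does not report simulations. The first row is the exact supremum from Theorem 2. The other rows are upper bounds from Theorem 3, rounded up. By Theorem 5 and Lemma 4, each entry also bounds the latency of the wrapped DPP algorithm relative to DPP itself.

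| Budget $k$ | Frequency ratio | Convex energy, $\alpha=1$ | Quadratic energy, $\alpha=2$ |
|---|---|---|---|
| 1 | arbitrary | 3.146… | 1.691… |
| 25 | arbitrary | 1.440 | 1.200 |
| 100 | arbitrary | 1.210 | 1.100 |
| 25 | $R_F=2$ | 1.181 | 1.139 |
| 100 | $R_F=2$ | 1.096 | 1.073 |

TABLE I: Latency ratio caused by the cap.

## VII. Conclusion

For independent periodic states and convex energy, we have identified the worst-case latency cost of enforcing the boost budget in every period. It is bounded independently of the frequency range, and we have evaluated it sharply for caps of at most one peak slot as $R_F\to\infty$ and for large budgets. The cap can be added to DPP without knowing the state distributions. Closed forms for $\Gamma$ at intermediate budgets and for $c^\star$ remain open.
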